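\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{\textsc{Necessary and Sufficient Conditions for Threshold Rules and Constant Controls in Drift Control with Discretionary Stopping}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller steers the diffusion $dX=u\,\mu(X)\,dt+\sigma(X)\,dW$ and decides when to stop it. She pays for control, for elapsed time and for the terminal position, and discounts at a rate $r\ge0$. The coefficients are even and, away from the origin, continuous with $\mu>0$ and $\sigma\ne0$. The control and terminal costs are non-negative, even, $C^2$ and strictly convex, and the control cost is superlinear. Bene\v{s}, Gaitsgori and Karatzas solved this problem for $r=0$, assuming that $a=\mu'\sigma^2/\mu^2$ is a non-negative constant and that a growth condition holds. We prove that stopping on first entrance into a symmetric interval is optimal for all time and terminal costs if and only if $\mu$ is nondecreasing on $(0,\infty)$, and in that case we construct the value function and the unique optimal control. This control is always constant if and only if, in addition, $\mu a'=-2r$ and $\int^\infty\mu/\sigma^2=\infty$. For $r=0$ we also treat arbitrary non-negative Borel terminal costs and control of both drift and variance. Under nondegeneracy, local integrability and boundary conditions, we obtain a max--min formula for the value and an exact criterion for the existence of an optimal strategy.
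\end{abstract}

\section{Introduction}

We determine exactly when a problem of drift control with discretionary stopping, posed by Bene\v{s}, Gaitsgori \& Karatzas \cite{BGK}, has the simple solution that they found, and we solve it in cases where it does not.

Control problems which the controller may leave at will go back to Dubins \& Savage \cite{DS}. Their general theory for diffusions can be found in Krylov \cite{Kr} and El Karoui \cite{EK}. In one dimension, Strulovici \& Szydlowski \cite{SS} obtain smoothness and existence results under Lipschitz, growth and nondegeneracy conditions. Explicit solutions are known for particular models; see Davis \& Zervos \cite{DZ}, Karatzas \& Ocone \cite{KO}, Ocone \& Weerasinghe \cite{OW}, and, on a bounded interval without running costs, Karatzas \& Sudderth \cite{KS}.

Much more is known when there is no control. The value of a one-dimensional stopping problem is then an envelope of solutions of a linear equation; see Beibel \& Lerche \cite{BL} and Dayanik \& Karatzas \cite{DK}. Christensen \cite{Ch} extended this description to discounted stopping against an adversary who perturbs the drift by a bounded amount. Kosmala \& Moriarty \cite{KM} extended it to absorbed Brownian motion on $[0,1]$ under a nonlinear expectation.

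The closest work to ours is \cite{BGK}, which concerns the dynamics and cost
\begin{gather}
dX(t)=u(t)\mu(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x,\label{sde}\\
J=\ex\Big[e^{-r\tau}k(X(\tau))\one_{\{\tau<\infty\}}+\int_0^\tau e^{-rt}\big(\psi(u(t))+c\big)\,dt\Big]\label{cost}
\end{gather}
with $r=0$, even data, and convex $k$ and $\psi$. Theorem 3.1 of that paper says that a constant control, used until $X$ first enters an interval $[-s,s]$, is optimal. It assumes that
\begin{equation}\label{bgk}
\mu'\sigma^2=A\mu^2\quad\text{for a constant }A\ge0,
\end{equation}
together with a growth condition: $\sigma$ is bounded if $A=0$, and $\mu'$ is bounded away from zero on each half-line $(\varepsilon,\infty)$ if $A>0$. The authors call \eqref{bgk} restrictive, suggest that the growth condition might be weakened, and list discounting among their open questions.

\medskip\noindent\underline{\textbf{Preview:}}
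We keep the symmetry, smoothness and convexity assumptions on the costs, ask only that $\mu>0$ and $\sigma\neq0$ be even and continuous away from the origin, and allow any $r\ge0$. Call the first entrance time into $[-s,s]$ a \emph{threshold rule}. We prove the following.
\begin{itemize}
\item A threshold rule is optimal for all $c$ and $k$ if and only if $\mu$ is nondecreasing on $(0,\infty)$. No relation between $\mu$ and $\sigma$ is needed, and no growth condition. The threshold and the unique optimal control are then obtained from one ordinary differential equation (Theorem \ref{main}).
\item For nondecreasing $\mu$, the optimal control is constant for all $k$ if and only if
\begin{equation}\label{sharp}
\mu\ \text{and}\ a:=\frac{\mu'\sigma^2}{\mu^2}\ \text{are in }C^1(0,\infty),\qquad \mu a'=-2r,\qquad \int_1^\infty\frac{\mu(y)}{\sigma^2(y)}\,dy=\infty
\end{equation}
(Theorem \ref{const}). For $r=0$, therefore, \eqref{bgk} is necessary for the conclusion of \cite{BGK}, and the growth condition can be weakened to the divergence in \eqref{sharp} and no further.
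\item For $r=0$ we remove monotonicity, symmetry and convexity as well, and let the control act on the variance. For nondegenerate dynamics with positive running cost, under a local integrability and a boundary condition, Theorem \ref{general} gives the value and says exactly when it is attained.
\end{itemize}

Several of our tools are borrowed. Treating an undiscounted one-dimensional Bellman equation as a first-order equation for the derivative is classical; see Mandl \cite{Ma}. Selecting the right solution as a limit of solutions that end too early is in the spirit of Peskir's maximality principle \cite{Pe}. In Theorem \ref{general} we index solutions by their turning points and balance the two sides of the starting point, as Christensen \cite{Ch} does, following \cite{BL}.

Section \ref{sec:model} sets up the model and Section \ref{sec:main} proves the first two results. Section \ref{sec:gen} treats the general problem, with one proof deferred to the Appendix. Section \ref{sec:open} lists what remains open.

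\section{Model}\label{sec:model}

We make the following assumptions in Sections \ref{sec:model} and \ref{sec:main}.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} The functions $\mu,\sigma:\R\to\R$ are even. On $(0,\infty)$ they are continuous, with $\mu>0$ and $\sigma\ne0$.
\item\label{A2} The costs $k$ and $\psi$ belong to the class $\K$ of non-negative, even, strictly convex $C^2$ functions, with $\psi(0)=0$ and $\psi'(\infty)=\infty$.
\item\label{A3} The constants satisfy $r\ge0$ and $c>r\,k(0)$.
\end{enumerate}

An \emph{admissible pair} $(X,\tau)$ starting at $x$ consists of a filtered probability space carrying a Brownian motion $W$, a progressively measurable process $u$, a stopping time $\tau\le\infty$, and a continuous adapted process $X$. We require that \eqref{sde} hold up to $\tau$, with $\int_0^{t\wedge\tau}(|u\mu(X)|+\sigma^2(X))<\infty$ a.s.\ for every $t<\infty$. The value $V(x)$ is the infimum of \eqref{cost} over admissible pairs.

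\begin{remark}
For $r=0$, assumption \ref{A3} just says $c>0$. For $r>0$ it excludes only a trivial case: if $c\le rk(0)$, every pair costs at least $c/r$, which is the cost of never acting and never stopping.
\end{remark}

\begin{remark}
In \cite{BGK} the time $\tau$ is a stopping time of the filtration of $X$, and $X$ is defined also after $\tau$. This makes no difference. Our optimal times are hitting times, and under the assumptions of \cite{BGK} the state can be continued with $u\equiv0$.
\end{remark}

\section{Main results}\label{sec:main}

Without growth conditions, the variational inequalities of the problem may have solutions other than the value function (Remark \ref{examples}). We therefore apply It\^o's rule only to \emph{bounded} subsolutions when proving lower bounds, and construct our candidate as a limit of these.

\subsection{Variational inequalities}

Let $\eta(q):=\min_{u\in\R}[uq+\psi(u)]$. The minimum is attained only at $u=(\psi')^{-1}(-q)=\eta'(q)$. Thus $\eta$ is even, concave and $C^1$, with $\eta(0)=0$, $\eta'<0$ on $(0,\infty)$, and $\eta'(\infty)=-\infty$. Define $\gamma_c>0$ by $\eta(\gamma_c)=-c$. Then
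\begin{equation}\label{gamma}
\lim_{c\to\infty}\frac{\gamma_c}{c}=0,\qquad \eta(\lambda\gamma_c)\ge-\lambda c\ \ (0\le\lambda\le1),\qquad \eta(\lambda\gamma_c)\le-\lambda c\ \ (\lambda\ge1).
\end{equation}
For a function $f$ that is $C^1$ and piecewise $C^2$, put
\[
\Delta_f(x,u):=\tfrac12\sigma^2f''+u\mu f'+\psi(u)+c-rf,\qquad
\N f:=\min_u\Delta_f=\tfrac12\sigma^2f''+\eta(\mu f')+c-rf.
\]
At a break point, $f''$ is the one-sided derivative from the side away from the origin. The variational inequalities are $f\le k$, $\N f\ge0$ and $(k-f)\,\N f=0$.

\begin{Lem}\label{ito}
Let $f:\R\to\R$ be bounded, $C^1$ and piecewise $C^2$, with $f\le k$ and $\N f\ge0$. Then every admissible pair of finite cost satisfies
\begin{equation}\label{identity}
J=f(x)+\ex\Big[\int_0^\tau e^{-rt}\Delta_f(X(t),u(t))\,dt+e^{-r\tau}(k-f)(X(\tau))\one_{\{\tau<\infty\}}\Big].
\end{equation}
\end{Lem}

\begin{proof}
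It\^o's rule holds for functions with an absolutely continuous derivative \cite[Problem 3.7.3]{BMSC}. Apply it to $e^{-rt}f(X(t))$, and let $\tau_n=\tau\wedge T_n$, where the bounded stopping times $T_n\uparrow\infty$ localize the stochastic integral. This gives
\[
\ex\Big[e^{-r\tau_n}f(X(\tau_n))+\int_0^{\tau_n}e^{-rt}(\psi(u)+c)\,dt\Big]=f(x)+\ex\int_0^{\tau_n}e^{-rt}\Delta_f(X,u)\,dt.
\]
If $r=0$, finite cost forces $\tau<\infty$ a.s. Bounded and monotone convergence now give \eqref{identity}.
\end{proof}

\subsection{Candidate value function}

In this subsection $\mu$ is nondecreasing on $(0,\infty)$. For $y>0$, let $P_y$ be the maximal solution, to the right of $y$, of
\begin{equation}\label{ode}
\tfrac12\sigma^2P''+\eta(\mu P')+c-rP=0,\qquad P(y)=k(y),\quad P'(y)=k'(y).
\end{equation}
Since $\eta$ is $C^1$, solutions are unique and depend continuously on their initial data. Let $Y$ be the set of $y>0$ for which $P_y'$ vanishes somewhere. For $y\in Y$, let $z(y)$ be the first zero of $P_y'$, and define an even, bounded $C^1$ function by
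\[
f_y(x):=\begin{cases}k(x),&0\le x<y,\\ P_y(x\wedge z(y)),&x\ge y.\end{cases}
\]

\begin{Prop}\label{shoot}
Let $\mu$ be nondecreasing on $(0,\infty)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $y\in Y$ we have $P_y''<0$ on $[y,z(y)]$. Moreover $f_y\le k$ and $\N f_y\ge0$ on $\R$, and $\N k>0$ on $(-y,y)$.
\item $Y=(0,s)$ for some $s\in(0,\infty]$.
\item If $s<\infty$, then $P_s$ is defined and concave on $[s,\infty)$, with $P_s'>0$. As $y\uparrow s$, we have $z(y)\to\infty$, and $P_y\to P_s$ in $C^2$ on compact subsets of $[s,\infty)$.
\end{enumerate}
\end{Prop}

\begin{proof}
(a) Write $P=P_y$ and $z=z(y)$. Suppose that $P''(x_0)\ge0$ for some $x_0\in[y,z)$, and put $p_0=P'(x_0)>0$. By \eqref{ode}, the function $\eta(\mu p_0)+c-rP$ is non-positive at $x_0$. It is nonincreasing on $[x_0,z]$, because $\mu$ and $P$ are nondecreasing there. Hence, on $[x_0,z]$,
\[
P''=\frac2{\sigma^2}\big(rP-c-\eta(\mu P')\big)\ge\frac2{\sigma^2}\big(\eta(\mu p_0)-\eta(\mu P')\big)\ge-C\,|P'-p_0|
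\]
for a constant $C$. Gronwall's inequality gives $P'\ge p_0$ on $[x_0,z]$, contradicting $P'(z)=0$. So $P''<0$ on $[y,z)$. If $P''(z)=0$, then $rP(z)=c$, and by uniqueness $P$ is the constant solution $c/r$, which is false. Thus $P''(z)<0$ too.

On $[y,\infty)$ we have $f_y'\le k'(y)\le k'$, so $f_y\le k$. The function $\theta:=\eta(\mu k')+c-rk$ is nonincreasing on $[0,\infty)$, and $\theta(y)=-\frac12\sigma^2(y)P''(y)>0$. Hence $\N k\ge\theta>0$ on $[0,y)$. Next, $\N f_y=0$ on $[y,z)$. On $[z,\infty)$ we have $\N f_y=c-rP(z)=-\frac12\sigma^2(z)P''(z)>0$. The negative half-line follows by symmetry.

(b) By (a), $P_y'$ changes sign at $z(y)$, so $Y$ is open. To see that it is not empty, let $\delta=(c-rk(0))/2$. Since $k'(0)=0$, we can take $y\in(0,1)$ so small that
\[
\eta\big(\mu(2)k'(y)\big)+c-r\big(k(y)+2k'(y)\big)\ge\delta,\qquad k'(y)<2\delta\int_1^2\sigma^{-2}.
\]
As long as $x\le2$ and $P_y'$ has stayed in $[0,k'(y)]$, we have $P_y''(x)\le-2\delta/\sigma^2(x)$. So $P_y'$ decreases and reaches zero before $x=2$.

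Finally, let $0<y_0<y\in Y$ and $d=f_y-P_{y_0}$. Since $\N f_y\ge0$, we have $d''\ge gd'+2r\sigma^{-2}d$ on the domain of $P_{y_0}$, with $g$ locally bounded and $d(y_0)=d'(y_0)=0$. After multiplying by $\exp(-\int g)$ and integrating, we find that on compact intervals the negative parts satisfy
\[
(d')^-(x)\le C\int_{y_0}^xd^-\le C'\int_{y_0}^x(d')^-.
\]
Hence $d'\ge0$, that is, $P_{y_0}'\le f_y'$. If $P_{y_0}'$ never vanished, it would be bounded, so $P_{y_0}$ would extend beyond $z(y)$, where $f_y'=0$. This is a contradiction, so $y_0\in Y$.

(c) Since $s\notin Y$, we have $P_s'>0$ on every interval $[s,b]$ in the domain of $P_s$. By continuous dependence, $z(y)>b$ for $y<s$ close to $s$, and $P_y\to P_s$ in $C^1[s,b]$, hence in $C^2[s,b]$ by \eqref{ode}. By (a), $P_s$ is concave. Thus $0<P_s'\le k'(s)$, and $P_s$ cannot blow up.
\end{proof}

With $s=\sup Y$, our candidates for the value function and the optimal feedback are
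\begin{equation}\label{cand}
\widehat V(x):=\begin{cases}k(x),&|x|<s,\\ P_s(|x|),&|x|\ge s,\end{cases}
\qquad\quad Q(x):=(\psi')^{-1}\big(-\mu(x)\widehat V'(x)\big).
\end{equation}

\subsection{Main Theorem}

\begin{Th}\label{main}
Assume \ref{A1}--\ref{A3}. If $\mu$ is nondecreasing on $(0,\infty)$, then $V=\widehat V$, and one of two cases occurs.

\underline{Case 1.} If $s=\infty$, then $\tau^*\equiv0$ is the only optimal stopping time.

\underline{Case 2.} If $s<\infty$, then the control and stopping time
\[
u^*(t)=Q(X(t)),\qquad \tau^*=\inf\{t\ge0:|X(t)|\le s\}
\]
define an optimal admissible pair, and $\tau^*<\infty$ a.s. Every optimal pair satisfies $\tau=\tau^*$, and $u(t)=Q(X(t))$ for a.e.\ $t<\tau$, almost surely.

Conversely, suppose that $\mu$ is not nondecreasing on $(0,\infty)$, and fix $\psi$ and $r$. Then for all large $c$ there are $k\in\K$ with $k(0)=0$ and points $0<x_1<x_2$ such that immediate stopping is not optimal at $x_1$ but is the only optimal choice at $x_2$. In particular, no threshold rule is optimal for all starting points.
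\end{Th}

\begin{proof}
\textbf{I. Verification for the Value Function.}
Let $\mu$ be nondecreasing. By Proposition \ref{shoot}, Lemma \ref{ito} applies to $f_y$ for every $y<s$, and $f_y\to\widehat V$ and $\Delta_{f_y}\to\Delta_{\widehat V}$ pointwise as $y\uparrow s$. Both terms inside the expectation in \eqref{identity} are non-negative. By Fatou's lemma, every pair of finite cost satisfies
\begin{equation}\label{lower}
J\ge\widehat V(x)+\ex\Big[\int_0^\tau e^{-rt}\Delta_{\widehat V}(X,u)\,dt+e^{-r\tau}(k-\widehat V)(X(\tau))\one_{\{\tau<\infty\}}\Big]\ge\widehat V(x).
\end{equation}

\textbf{II. Verification of Optimality.}
If $|x|\le s$, stopping at once attains this bound. By symmetry it remains to treat $x>s$. On $(0,\infty)$ the coefficients $Q\mu$ and $\sigma$ are continuous and $\sigma\ne0$. So the feedback equation has a weak solution up to its exit from $(0,\infty)$, unique in law. This solution leaves compact intervals in finite expected time, with exit probabilities given by the scale function \cite[Theorem 5.5.15 and \S5.5.C]{BMSC}.

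Let $\rho_n$ be the exit time from $(s,n)$. Since $Q\mu\le0$, the scale function is convex and tends to infinity. Hence the probability of leaving at $n$ tends to zero, and almost surely $\rho_n=\tau^*<\infty$ for large $n$. On $[s,\infty)$ we have $\Delta_{\widehat V}(\cdot,Q(\cdot))=0$, so It\^o's rule gives
\[
\widehat V(x)=\ex\Big[e^{-r\rho_n}\widehat V(X(\rho_n))+\int_0^{\rho_n}e^{-rt}(\psi(u^*)+c)\,dt\Big].
\]
Since $\widehat V\ge0$ and $\widehat V(s)=k(s)$, Fatou's lemma gives $J\le\widehat V(x)$.

\textbf{III. Uniqueness.}
For an optimal pair, the expectation in \eqref{lower} vanishes. We have $\Delta_{\widehat V}>0$ on $(-s,s)\times\R$, so the continuous process $X$ does not visit $(-s,s)$ before $\tau$. This settles Case 1.

In Case 2, for $|x|\ge s$ the function $\Delta_{\widehat V}(x,\cdot)$ vanishes only at $Q(x)$, so $u=Q(X)$ a.e.\ before $\tau$. Since $k$ is strictly convex and $P_s$ is concave, $k>\widehat V$ outside $[-s,s]$, and so $\tau\ge\tau^*$. On $\{\tau>\tau^*\}$, the process starts from $\pm s$ at time $\tau^*$ with locally bounded drift and with dispersion close to $\sigma(s)\ne0$. By a time change and the law of the iterated logarithm, it enters $(-s,s)$ immediately. So this event is null.

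\textbf{IV. Necessity of Monotonicity.}
Take $0<x_0<x_3$ with $\mu(x_0)>\mu(x_3)$. Let $x_1$ maximize $\mu$ on $[x_0,x_3]$, and put $m=1/\mu(x_1)$. Then $x_1<x_3$ and $\int_{x_1}^{x_3}1/\mu>m(x_3-x_1)$. So there are $\vartheta<1$ and a smooth $h\ge0$, supported in $(x_1,x_3)$, with
\[
\mu h\le\vartheta,\qquad \int h>m(x_3-x_1).
\]
Choose $\kappa\in\K$ with $\kappa(0)=0$, $\kappa'(x_1)>m$ and $\kappa(x_3)<\int h$. For this it suffices to take $\kappa'$ small until just before $x_1$, and slightly above $m$ on $[x_1,x_3]$.

The function $\kappa(x)-\int_0^xh$ is non-negative on $[0,x_1]$, is negative at $x_3$, and tends to infinity. Hence it attains its minimum $M$ over $[0,\infty)$ at some $x_2>x_1$. Put
\[
k:=\gamma_c\,\kappa,\qquad f(x):=\gamma_c\Big(M+\int_0^{|x|}h\Big).
\]
Then $f$ is smooth and bounded, $f\le k$, and $f(x_2)=k(x_2)$. With $\lambda=\mu(x_1)\kappa'(x_1)>1$ and a constant $C$ independent of $c$, \eqref{gamma} gives
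\[
\N f\ge(1-\vartheta)c-C\gamma_c\ \text{ on }\R,\qquad \N k(x_1)\le C\gamma_c-(\lambda-1)c.
\]
For large $c$ the first bound is positive and the second is negative. By Lemma \ref{ito}, a pair starting at $x_2$ then costs more than $k(x_2)$ unless $\tau=0$ a.s. On the other hand, some constant $u$ has $\Delta_k(\cdot,u)<0$ on a compact interval around $x_1$ in $(0,\infty)$. By It\^o's rule, using this $u$ until the exit from that interval costs less than $k(x_1)$.
\end{proof}

\begin{remark}\label{pi}
For $r=0$ the solution is more explicit. Let $p_z$ solve $\frac12\sigma^2p'+\eta(\mu p)+c=0$ with $p_z(z)=0$. It increases continuously with $z$ by Proposition \ref{family} below. The limit $\pi:=\lim_{z\to\infty}p_z$ does not depend on $k$.

For nondecreasing $\mu$, the proof of Proposition \ref{shoot}(a) gives $p_z'<0$, hence $p_z<\gamma_c/\mu$, on $(0,z]$. So $\pi$ is a finite, nonincreasing solution of the same equation. Moreover, $y\in Y$ exactly when $k'(y)<\pi(y)$. Therefore $s$ is the unique positive root of
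\[
k'(s)=\pi(s),
\]
with $s=\infty$ if there is none, and $V(x)=k(s)+\int_s^x\pi$ for $x\ge s$.
\end{remark}

\subsection{Constant Controls}

The next result shows that constant controls sit on the border between two regimes. In one, the controller pushes harder near the target; in the other, she pushes harder far from it. Recall that $a=\mu'\sigma^2/\mu^2$.

\begin{Th}\label{const}
Assume \ref{A1}--\ref{A3}, and let $\mu$ be nondecreasing on $(0,\infty)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mu,a\in C^1(0,\infty)$ and $\mu a'\ge-2r$, then $|Q|$ is nonincreasing on $[s,\infty)$.
\item If $\mu,a\in C^1(0,\infty)$, $\mu a'\le-2r$ and $\int_1^\infty\mu/\sigma^2=\infty$, then $|Q|$ is nondecreasing on $[s,\infty)$.
\item Fix $\psi$, $c$ and $r$. The feedback $Q$ is constant on $[s,\infty)$ for every $k\in\K$ with $rk(0)<c$ if and only if \eqref{sharp} holds. In that case $s$ is the unique positive root of
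\begin{equation}\label{root}
\zeta(s):=\tfrac12a(s)\mu(s)k'(s)-\eta\big(\mu(s)k'(s)\big)+rk(s)-c=0,
\end{equation}
with $s=\infty$ if there is none, and $V(x)=k(s)+\mu(s)k'(s)\int_s^xdy/\mu(y)$ for $x\ge s$.
\end{enumerate}
\end{Th}

\begin{proof}
Let $\nu=2\mu/\sigma^2$. Along a solution $P$ of the equation in \eqref{ode}, put
\[
q=\mu P',\qquad w=\tfrac12aq-\eta(q)+rP-c.
\]
Differentiation gives
\begin{equation}\label{system}
q'=\nu w,\qquad w'=\frac{\mu a'+2r}{2\mu}\,q+\nu\Big(\frac a2-\eta'(q)\Big)w,
\end{equation}
where the first equation needs only $\mu\in C^1$. The coefficient of $w$ in the second equation is non-negative when $q\ge0$. Along $P_s$, the quantity $|Q|$ is a strictly increasing function of $q$. Along $P_y$ we have $w(y)=\zeta(y)$.

(a) Suppose that $w(x_0)>0$ along $P_s$. Then the same holds along $P_y$ for some $y<s$ with $z(y)>x_0$. By \eqref{system}, $w$ stays positive on $[x_0,z(y)]$, so $q$ increases there. This contradicts $q(z(y))=0$. Hence $q'\le0$ along $P_s$.

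(b) Suppose that $w(x_0)<0$ along $P_s$. Since $q>0$, \eqref{system} gives $w\le w(x_0)$ on $[x_0,\infty)$. Then $q(x)\le q(x_0)+w(x_0)\int_{x_0}^x\nu\to-\infty$, a contradiction. Hence $q'\ge0$.

(c) \emph{Sufficiency.} Assume \eqref{sharp}. If $s<\infty$, then by (a) and (b) the function $q$ is constant along $P_s$. This gives $\zeta(s)=0$ and the formula for $V$. Conversely, if $\zeta(y)=0$, then $w\equiv0$ along $P_y$ by \eqref{system}, so $y\notin Y$ and $s<\infty$. The root is unique, because $\zeta'=(a/2-\eta'(\mu k'))\,(\mu k')'$, where the first factor is positive and $\mu k'$ is strictly increasing.

\emph{Necessity.} Given $s_0>0$, take $k\in\K$ with $k(0)=0$ and $\mu(s_0)k'(s_0)>\gamma_c$. Then $P_{s_0}''(s_0)>0$, so $s\le s_0$ by Proposition \ref{shoot}. By hypothesis $\mu P_s'$ equals a constant $\gamma>0$, so $\mu$ is $C^1$ on $(s,\infty)$. The first equation of \eqref{system} gives $w\equiv0$ there, that is,
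\[
a=\frac2\gamma\big(\eta(\gamma)+c-rP_s\big).
\]
Thus $a$ is $C^1$ and $a'=-2r/\mu$ on $(s_0,\infty)$. Since $s_0$ is arbitrary, the first two conditions of \eqref{sharp} hold.

Fix one such $k$, so that $\zeta(s)=0$, and suppose that $N:=\int_{s/2}^\infty\nu<\infty$. Let $y\in(s/2,s)$. On $[y,z(y)]$ we have $a\le a(s/2)$. We also have $0\le q\le\gamma_c$ along $P_y$, because $P_y''<0$ and $P_y\ge0$. So \eqref{system} gives $|w|\le e^{CN}|\zeta(y)|$ on this interval, with $C=a(s/2)/2-\eta'(\gamma_c)$. Therefore
\[
\mu(y)k'(y)=q(y)-q(z(y))\le Ne^{CN}|\zeta(y)|.
\]
Letting $y\uparrow s$ gives $\mu(s)k'(s)\le0$, which is false.
\end{proof}

\begin{Cor}\label{cor}
Fix $r\ge0$, and $\mu,\sigma,\psi$ as in \ref{A1}--\ref{A2}. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $k\in\K$ and $c>rk(0)$ there is a threshold $s\le\infty$ such that, from each starting point, some constant control used until the first entrance into $[-s,s]$ is optimal.
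\item Condition \eqref{sharp} holds and $a\ge0$.
\end{enumerate}
\end{Cor}

\begin{proof}
If (ii) holds, then $\mu'\ge0$, and Theorems \ref{main} and \ref{const} give (i). If (i) holds, then $\mu$ is nondecreasing by Theorem \ref{main}. By the uniqueness statement there, an optimal path from $x>s$ uses the feedback $Q$ and covers $[s,x]$. So the continuous function $Q$ is constant on $[s,\infty)$, and Theorem \ref{const}(c) applies.
\end{proof}

\begin{remark}\label{examples}
The assumptions of \cite{BGK} imply \eqref{sharp} with $r=0$. Indeed, if $A=0$, then $\mu$ is constant and $\sigma$ is bounded. If $A>0$, then $\mu/\sigma^2=(\log\mu)'/A$ and $\mu(\infty)=\infty$. So \cite[Theorem 3.1]{BGK} is a special case of the results above.

The relation \eqref{bgk} alone does not suffice. Take $r=0$, $\mu\equiv1$, $\sigma(x)=1+|x|$, $\psi(u)=u^2/2$ and $k(x)=x^2$, and put $\gamma=\sqrt{2c}$. The function constructed in \cite{BGK} has slope $\gamma$ for large $x$ and still solves the variational inequalities. But $p_z(x)=\gamma\tanh(\gamma\int_x^z\sigma^{-2})$, so Remark \ref{pi} gives
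\[
V'(x)=-Q(x)=\gamma\tanh\frac{\gamma}{1+x},\qquad x\ge s.
\]
The value grows only logarithmically.

For $r>0$, an example of \eqref{sharp} is $\mu(x)=x^2$ and $\sigma^2(x)=rx^2$, for which $a(x)=2r/x$.
\end{remark}

\section{General problem}\label{sec:gen}

By Theorem \ref{main}, a solution for non-monotone $\mu$ has to allow other stopping regions. We give one for $r=0$, in a larger model.

\subsection{Description of the model}

Let $I=(\alpha,\beta)$ be an open interval, bounded or not, and let $U$ be a Borel subset of a Euclidean space. Let $b,\sigma,\ell:I\times U\to\R$ be Borel, with $\sigma\ne0$ and $\ell>0$. Let $k:I\to[0,\infty)$ be any Borel function. We consider
\[
dX=b(X,u)\,dt+\sigma(X,u)\,dW,\qquad J=\ex\Big[k(X(\tau))+\int_0^\tau\ell(X,u)\,dt\Big].
\]
Admissible pairs and $V$ are defined as before, except that $\tau$ must be a.s.\ finite and $X$ must stay in $I$ on $[0,\tau]$. Put
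\[
B=\frac{2b}{\sigma^2},\qquad L=\frac{2\ell}{\sigma^2},\qquad H(x,p)=\inf_{u\in U}\big[B(x,u)\,p+L(x,u)\big].
\]
We replace \ref{A1}--\ref{A3} by two assumptions.
\begin{enumerate}[label=\textbf{(B\arabic*)}]
\item\label{B1} The infimum is attained at a Borel function $\hat u(x,p)$. For each $R$, the functions $(|B|+L+\sigma^{-2})(\cdot,\hat u(\cdot,p))$ with $|p|\le R$ have a common locally integrable bound.
\item\label{B2} Let $B_0,L_0$ denote $B,L$ evaluated along $\hat u(\cdot,0)$. At each endpoint of $I$, either $\liminf k=\inf_Ik$, or the following function tends to infinity:
\[
F(y)=\int_{x_0}^y\int_{x_0}^\xi L_0(v)\exp\Big(-\int_v^\xi B_0\Big)\,dv\,d\xi.
\]
\end{enumerate}
The last condition is Feller's test for the feedback $\hat u(\cdot,0)$, with accumulated cost as the clock. It does not depend on $x_0\in I$.

\begin{remark}
For \eqref{sde}--\eqref{cost} with $r=0$ we have $\hat u(x,p)=\eta'(\mu(x)p)$ and $B_0=0$, so $F$ diverges at every infinite endpoint. With $I=\R$, both assumptions therefore hold for every $k$, every locally bounded Borel $\mu$, and every Borel $\sigma\ne0$ with $\sigma^{-2}$ locally integrable.

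With $I=(0,\infty)$, they hold under \ref{A1}--\ref{A3}, whether or not $\mu$ is monotone. The value is then that of Section \ref{sec:model}, because stopping at the latest on reaching a small level $\varepsilon$ adds at most $k(\varepsilon)-k(0)$ to the cost.
\end{remark}

\subsection{Dual problem}

The following proposition is proved in Appendix \ref{app}.

\begin{Prop}\label{family}
Assume \ref{B1}. For each $z\in I$, the equation
\begin{equation}\label{first}
p'=-H(\cdot,p)\quad\text{a.e.}
\end{equation}
has a unique locally absolutely continuous solution $p_z$ on $I$ with $p_z(z)=0$. It is positive to the left of $z$ and negative to the right. The map $z\mapsto p_z(y)$ is continuous and strictly increasing; denote its limits at the endpoints by $p_\alpha(y)$ and $p_\beta(y)$. Either $p_\beta=\infty$ on an interval $[x_1,\beta)$, or $p_\beta$ is a finite solution of \eqref{first} on $I$ and
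\begin{equation}\label{ratio}
p_\beta(y)\le\frac{p_\beta(x)}{p_z(x)}\,p_z(y)\qquad\text{for }y\le x<z.
\end{equation}
The mirror statements hold for $p_\alpha$.
\end{Prop}

Fix $x\in I$. For $y\in I$ and $z\in[\alpha,\beta]$, define
\[
G(y,z):=k(y)-\int_x^yp_z,\qquad g(z):=\inf_{y\in I}G(y,z).
\]
The \emph{dual problem} is to maximize $g$. The map $G(y,\cdot)$ is nondecreasing for $y<x$ and nonincreasing for $y>x$, strictly so where it is finite. By monotone convergence it is continuous into $[-\infty,\infty]$. So $g$ is upper semicontinuous and attains its maximum on $[\alpha,\beta]$.

By the \emph{$z$-feedback} we mean $u(t)=\hat u\big(X(t),p_z(X(t))\big)$.

\subsection{Solution of the general problem}

\begin{Th}\label{general}
Assume \ref{B1} and \ref{B2}, and fix $x\in I$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The value is
\[
V(x)=\max_{z\in[\alpha,\beta]}\ \inf_{y\in I}\Big[k(y)-\int_x^yp_z\Big].
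\]
\item Let $z$ be any maximizer, and let $\Gamma=\{y\in I:G(y,z)=V(x)\}$. An optimal pair exists if and only if $\Gamma$ contains a point $y_-\le x$ (not required if $z=\alpha$) and a point $y_+\ge x$ (not required if $z=\beta$). It is then optimal to use the $z$-feedback until one of the required points is reached.
\item An optimal pair exists if $k$ is lower semicontinuous and tends to infinity at both endpoints.
\end{enumerate}
\end{Th}

\begin{proof}
\textbf{I. Lower Bound.}
Let $p_z$ be finite on $I$. Apply It\^o's rule to $y\mapsto\int_x^yp_z$, with $-H(\cdot,p_z)$ as the version of its second derivative. For any admissible pair and localizing times $\tau_n\uparrow\tau$,
\begin{equation}\label{ito2}
\ex\int_0^{\tau_n}\ell\,dt=-\ex\int_x^{X(\tau_n)}p_z+\ex\int_0^{\tau_n}\frac{\sigma^2}2\big[Bp_z+L-H(\cdot,p_z)\big](X,u)\,dt.
\end{equation}
The last term is non-negative. For $z\in I$ we have $\int_x^yp_z\le\int_x^zp_z$ for all $y$, so Fatou's lemma gives
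\begin{equation}\label{lower2}
J\ge\ex\,G(X(\tau),z)\ge g(z).
\end{equation}
This extends to $z=\beta$ when $g(\beta)>-\infty$. Indeed, for $z>x$ we have $G(\cdot,z)\ge0$ to the left of $x$ and $G(\cdot,z)\ge g(\beta)$ to the right, so Fatou's lemma applies as $z\uparrow\beta$. The same holds at $\alpha$. Hence $V(x)\ge\max g$.

\textbf{II. Two Kinds of Strategy.}
If $p_z$ is finite on $I$, then by \ref{B1} the coefficients under the $z$-feedback have $(1+|b|)/\sigma^2$ locally integrable. The results of \cite[Theorem 5.5.15 and \S5.5.C]{BMSC} used earlier hold under this condition. For this feedback the last term of \eqref{ito2} vanishes. So, for $z\in I$ and $y_-\le x\le y_+$, using it until $\{y_-,y_+\}$ is reached is admissible and has cost
\begin{equation}\label{two}
J=\ex\,G(X(\tau),z)\le\max\big\{G(y_-,z),\,G(y_+,z)\big\}.
\end{equation}

Now suppose that
\begin{equation}\label{star}
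G(y,\beta)\ge\inf_Ik\qquad\text{for all }y\ge x.
\end{equation}
We claim that, for every $y_-\le x$, using the $\beta$-feedback until $y_-$ is reached is admissible and has cost
\begin{equation}\label{one}
J\le G(y_-,\beta).
\end{equation}
By \eqref{star} and Proposition \ref{family}, $p_\beta$ is finite. Since $p_\beta>0$, \eqref{star} also gives $\liminf_{y\to\beta}k(y)>\inf_Ik$. So $F(\beta)=\infty$ by \ref{B2}.

Let $\hat B,\hat L$ denote $B,L$ along the $\beta$-feedback. Minimality gives $\hat L\ge L_0$ and $\hat Bp_\beta+\hat L\le B_0p_\beta+L_0$, hence $\hat B\le B_0$. The scale density $S'(y)=\exp(-\int_x^y\hat B)$ satisfies $(p_\beta/S')'=-\hat L/S'$, so $\int_x^\beta\hat L/S'\le p_\beta(x)$. Taking $x_0=x$, we get
\[
\infty=F(\beta)\le\int_x^\beta S'(\xi)\int_x^\xi\frac{\hat L(v)}{S'(v)}\,dv\,d\xi\le p_\beta(x)\int_x^\beta S'.
\]
Thus the scale function is infinite at $\beta$, and almost surely $X$ reaches $y_-$ in finite time without leaving $I$. By \eqref{ito2}, the expected running cost is at most $\int_{y_-}^xp_\beta$. This proves \eqref{one}. The mirror statement holds at $\alpha$.

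\textbf{III. Proof of (a).}
Let $m>\max g$, and note that $m>g(x)\ge\inf_Ik$. The sets
\begin{align*}
O_-&=\{z\in I:G(y,z)<m\text{ for some }y\le x\},\\
O_+&=\{z\in I:G(y,z)<m\text{ for some }y\ge x\}
\end{align*}
are open and cover $I$. If they meet, then $V(x)<m$ by \eqref{two}.

Otherwise one of them is empty, because $I$ is connected; say $O_+=\emptyset$. Then \eqref{star} holds, and for each $z\in(x,\beta)$ there is $y_-\le x$ with $G(y_-,z)<m$. By \eqref{one}, \eqref{ratio} and $k\ge0$,
\[
V(x)\le G(y_-,\beta)\le\frac{p_\beta(x)}{p_z(x)}\,G(y_-,z)\le\frac{p_\beta(x)}{p_z(x)}\,m.
\]
Letting $z\uparrow\beta$ gives $V(x)\le m$. Since $m>\max g$ was arbitrary, (a) follows.

\textbf{IV. Proof of (b).}
If the maximizer is $\beta$, then \eqref{star} holds because $g(\beta)=V(x)\ge\inf_Ik$. So sufficiency follows from \eqref{two}, \eqref{one} and the mirror image of \eqref{one}.

Conversely, an optimal pair has $X(\tau)\in\Gamma$ a.s.\ by \eqref{lower2}. Suppose that $z\ne\beta$ and $\Gamma\subset(\alpha,x)$. For $z'\in(z,\beta)$ we then have $G(X(\tau),z')>G(X(\tau),z)=V(x)$ a.s. So \eqref{lower2}, applied at $z'$, gives $J>V(x)$, a contradiction. The other side is symmetric.

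\textbf{V. Proof of (c).}
For $z\in I$, the function $G(\cdot,z)$ is lower semicontinuous and dominates $k$ minus a constant. So the sets
\[
C_-(z)=\{y\le x:G(y,z)\le V(x)\},\qquad C_+(z)=\{y\ge x:G(y,z)\le V(x)\}
\]
are compact, and by (a) they are not both empty. As $z$ increases, $C_-(z)$ shrinks and $C_+(z)$ grows. Nested non-empty compact sets have a common point, and $G(y,\cdot)$ is continuous. Hence the sets $E_\pm=\{z\in I:C_\pm(z)\ne\emptyset\}$ are closed in $I$, and they cover $I$.

If they meet, \eqref{two} gives an optimal pair. Otherwise one is empty, say $E_+$. Then \eqref{star} holds, and a point $y_-$ common to all $C_-(z)$ has $G(y_-,\beta)\le V(x)$. So \eqref{one} gives an optimal pair.
\end{proof}

\section{Open Questions}\label{sec:open}

Our arguments rely on the Bellman equation being an ordinary differential equation. They do not address the finite-horizon, game and filtering versions proposed in \cite{BGK}. For a finite horizon, it would be interesting to know which data make the stopping region an interval at all times.

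A second question concerns several dimensions. For a convex terminal cost on $\R^d$ without rotational symmetry, we do not know whether the stopping region is connected, even when $\mu$ and $\sigma$ are constant.

\appendix
\section{Proof of Proposition \ref{family}}\label{app}

We have $H(x,p)-H(x,\tilde p)\le B(x,\hat u(x,\tilde p))\,(p-\tilde p)$. So, by \ref{B1}, $H$ is Lipschitz in $p$ on bounded sets, with a locally integrable constant, and $H(\cdot,0)$ is locally integrable. Carath\'eodory's theory \cite[\S I.5]{Ha} gives local existence, uniqueness, and continuous dependence on the initial data for \eqref{first}.

Along a solution $p$, let $\hat B,\hat L$ denote $B,L$ evaluated at $\hat u(\cdot,p(\cdot))$. Then $p'+\hat Bp=-\hat L<0$, so $p\exp(\int\hat B)$ is strictly decreasing. This gives the signs of $p_z$. Every solution also satisfies
\begin{equation}\label{linear}
p'+B_0p\ge-L_0.
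\end{equation}
Integrating \eqref{linear} bounds $p$ from above to the left of any point, and from below to the right, in terms of its value at that point. Together with the signs, this shows that $p_z$ exists on all of $I$. If $z<z'$, then $p_{z'}(z)>0=p_z(z)$, so $p_{z'}>p_z$ everywhere by uniqueness.

By \eqref{linear}, if $p_\beta$ is finite at a point, then it is locally bounded to the left of that point. So either $p_\beta=\infty$ on some $[x_1,\beta)$, or $p_\beta$ is locally bounded on $I$. In the second case it solves \eqref{first}, by dominated convergence in the integrated equation.

To prove \eqref{ratio}, let $\lambda=p_\beta(x)/p_z(x)\ge1$ and $d=\lambda p_z-p_\beta$, and take $\hat B,\hat L$ along $p_z$. Since $p_\beta'\ge-\hat Bp_\beta-\hat L$, we get
\[
d'+\hat Bd\le-(\lambda-1)\hat L\le0.
\]
As $d(x)=0$, it follows that $d\ge0$ on $(\alpha,x]$. The statements about $p_\alpha$ follow by reflection. \qed

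\end{document}
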